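# Skip Chain Weighting: Halving the Exponent of Skip Context Tree Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Skip Context Tree Switching predicts nearly as well as the best $K$-skip prediction suffix tree of depth $D$, using $O(D^{2K+1})$ operations per symbol. We show that about half of this exponent suffices. For every fixed $\varepsilon>0$ we give a deterministic predictor that uses $O(D^{K+\varepsilon}\log^{K+2}n)$ amortized operations per symbol, and never more than $O(D^{2K+1})$. On every sequence of length $n\ge D$, its regret against any $K$-skip tree with $s$ leaves and optimal leaf parameters is $O(s\log n)$. The switching penalty of the earlier bound is replaced by a term that is bounded in $n$ and vanishes for trees without long runs. We also prove that the running time is nearly optimal among methods that assemble each context from a few sets of time steps.

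## 1. Introduction

Context Tree Weighting (CTW, Willems et al., 1995) competes with every prediction suffix tree of depth $D$ in $O(D)$ time per symbol. These trees read the past in a fixed order, so irrelevant symbols can make them very large. Averaging over all orders takes exponential time (Willems et al., 1996).

Bellemare, Veness and Talvitie (2014) proposed an intermediate class, in which a tree may jump over $K$ stretches of the past. Their algorithm, SkipCTS, visits every context that matches the current history, and there are $\Theta(D^{2K+1})$ of these. We know of no later algorithm that achieves logarithmic regret for this class with a smaller exponent.

We introduce Skip Chain Weighting (SCW), which leaves most matching contexts unvisited. In the table below, $\Gamma(\mathcal S)$ is the description length of the tree $\mathcal S$ and $\ell(\mathcal S)$ is its height. The set $\mathcal S_{\rm long}$ contains the leaves that read more than $\lceil D^{\varepsilon/(K+1)}\rceil$ consecutive symbols. SkipCTW is the weighting variant of SkipCTS.

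| Algorithm | Time per symbol | Regret against $\mathcal S$ with KT leaves |
|---|---|---|
| SkipCTS | $D^{2K+1}$ | $\Gamma(\mathcal S)+(\ell(\mathcal S)+1)\log n$ |
| SkipCTW | $D^{2K+1}$ | $\Gamma(\mathcal S)$ |
| SCW | $\min\{D^{K+\varepsilon}\log^{K+2}n,\ D^{2K+1}\}$ | $\Gamma(\mathcal S)+O(\lvert\mathcal S_{\rm long}\rvert\min\{\log n,D\})$ |

Once the cost of learning the leaf parameters is included, all three bounds are $O(|\mathcal S|\log n)$. For horizons up to $2^{D^{\Omega(1)}}$, SCW therefore handles $2K$ skips in the time previously needed for $K$.

## 2. Background

Fix a finite alphabet $\mathcal X$, an integer $K\ge1$ and $\varepsilon\in(0,1]$. Implied constants depend only on these. Let $D\ge2$, and pad the sequence $x_{1:n}$ on the left with a fixed symbol. The *window* at time $t$ is $w_t:=x_{t-1}x_{t-2}\cdots x_{t-D}$, written with the most recent symbol first.

The loss of a sequential model $\xi$ is $-\log\xi(x_{1:n})$. Its regret $\mathcal R_n(\xi,\psi)$ is its loss minus that of $\psi$. Logarithms are natural unless marked otherwise. Arithmetic operations and elementary functions have unit cost.

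### 2.1. Bayesian Mixture Models

At each of its *active* times, a Bayesian mixture receives one prediction from each of its inputs and returns their posterior-weighted average. If an input has prior weight $w$, then on every initial segment of the active times

$$\text{loss of the mixture}-\text{loss of the input}\le-\log w. \tag{1}$$

This holds however the input predictions are produced.

### 2.2. Skip Prediction Suffix Trees

Consider a decision tree in which each internal node queries an *offset* $j$, reads $x_{t-j}$, and has one child per symbol. The *position* of a node is the offset queried by its parent. A node at position $i$ must query some $j$ with $i<j\le D$. It is a *split* if $j=i+1$ and a *skip* otherwise.

A *$(p,k)$-tree* has its root at position $p$ and at most $k$ skips on each path. The $K$-skip prediction suffix trees are the $(0,K)$-trees, and their nodes are the *$K$-skip contexts*. A *run* of a context is a maximal set of consecutive offsets queried on the path to it.

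We identify a tree with its leaf set $\mathcal S$. Let $\mathcal T_c$ be the set of times that reach the context $c$, and let $x^c$ be the corresponding subsequence. With the KT estimator of Section 2.4 at the leaves, the tree defines the model

$$\psi_{\mathcal S}(x_{1:n}):=\prod_{c\in\mathcal S}\mathrm{KT}(x^c).$$

### 2.3. Skip Context Tree Switching

SkipCTS assigns prior weights to the options available at each context: stop, split, or skip to a given offset. The weights are at least $1/(4D)$ and sum to at most one. The description length $\Gamma(\mathcal S)$ is the sum of $-\log(\text{weight})$ over the options taken by $\mathcal S$, so $\Gamma(\mathcal S)=O(|\mathcal S|\log D)$. Theorem 1 of Bellemare et al. (2014) gives

$$\mathcal R_n(\xi_{\rm SkipCTS},\psi_{\mathcal S})\le\Gamma(\mathcal S)+(\ell(\mathcal S)+1)\log n. \tag{2}$$

Their experiments also include SkipCTW, in which each context is a Bayesian mixture of its options. Applying (1) at each node bounds its regret by $\Gamma(\mathcal S)$. The same construction works for $(p,k)$-trees on any subsequence of times, with regret $O(|\mathcal S|\log D)$ and time $O(D^{2k+1})$ per symbol.

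### 2.4. Choice of Base Estimator

The KT estimator (Krichevsky & Trofimov, 1981) is the Dirichlet$(\frac12)$ mixture of memoryless laws. Write $\theta(z)$ for the probability of a string $z$ under the memoryless law $\theta$. By Stirling's formula, uniformly over nonempty $z$,

$$-\log\mathrm{KT}(z)=-\log\max_\theta\theta(z)+\tfrac{|\mathcal X|-1}{2}\log|z|+O(1). \tag{3}$$

For nonempty binary $z$ we have $\mathrm{KT}(z)\ge\max_\theta\theta(z)/(2\sqrt{|z|})$ (Willems et al., 1995).

We compare Bernoulli parameters in the usual angular distance, $\Delta(\theta,\theta'):=|\arcsin\sqrt\theta-\arcsin\sqrt{\theta'}|$. If a binary string $z$ has empirical frequency $\varphi$, Jensen's inequality gives

$$\log\frac{\varphi(z)}{\theta(z)}\ge-2|z|\log\cos\Delta(\varphi,\theta)\ge|z|\,\Delta(\varphi,\theta)^2. \tag{4}$$

For $m\ge1$, divide $[0,\pi/2]$ into $\lceil2\sqrt m\rceil$ equal intervals. The grid $G_m$ consists of the values of $\sin^2$ at their midpoints.

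**Lemma 1.** *For every $\theta\in[0,1]$ there is a mixture $[\theta]_m$ of at most two points of $G_m$, each within distance $1/\sqrt m$ of $\theta$, such that $[\theta]_m(z)\ge\exp(-|z|/m)\,\theta(z)$ for all binary $z$.*

*Proof.* The grid spacing satisfies $\delta\le\pi/(4\sqrt m)$. Hence $\tan\delta\le1/\sqrt m$ and $\cos^2\delta\ge\exp(-1/m)$.

If $\theta$ is outside the range of the grid, the nearest grid point $\mu$ satisfies $\mu(y)\ge\theta(y)\cos^2\delta$ for both symbols $y$.

Otherwise $\theta$ lies between adjacent points $\mu,\mu'$. Choose $\lambda\in[0,1]$ such that $\theta(y)=\mu(y)^\lambda\mu'(y)^{1-\lambda}/Z(\lambda)$, where $Z(\lambda)$ is the normalizer. By the AM–GM inequality,

$$\lambda\mu(z)+(1-\lambda)\mu'(z)\ge Z(\lambda)^{|z|}\,\theta(z).$$

Since $Z$ is log-convex and at most one on $[0,1]$, we have $Z(\lambda)\ge Z(\lambda)Z(1-\lambda)\ge Z(\frac12)^2=\cos^2\delta$. ∎

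## 3. Skip Chain Weighting

A $K$-skip context has $2K+1$ free endpoints: $K$ where a run starts and $K+1$ where a run stops. SCW avoids enumerating the second kind.

For intuition, suppose that the runs of interest contain only zeros. A run of length $d$ matches exactly when the number of leading zeros lies in $[d,D]$. We can write every such range as a union of a constant number of standard intervals, with each point lying in few standard intervals. It is then enough to keep one estimator for each combination of starting points and intervals.

There are two obstacles. First, real runs branch, so the paths that play the role of $00\cdots0$ must be found and revised online. Second, each revision cuts the data of a leaf again. There can be $\log n/\log D$ revisions, and relearning the leaf parameter after each would cost order $\log^2n/\log D$.

### 3.1. Chains and Intervals

Set

$$h:=\lceil(2K+2)/\varepsilon\rceil,\qquad b:=\lfloor D^{1/h}\rfloor+1,\qquad B:=\lceil D^{\varepsilon/(K+1)}\rceil.$$

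Then $b^h>D$, $b^2=O(B)$ and $B^{K+1}=O(D^\varepsilon)$.

The algorithm works in stages. We first describe one stage of at most $H=2^L$ steps, where $L$ is an integer and $\log_2(2D)\le L\le D$.

**Chains.** We insert the windows into a trie in order, starting $D$ steps before the stage. The *count* of a node $u$ is the number of inserted windows with prefix $u$. Its *rank* is $\lfloor\log_b(\text{count})\rfloor$. There are at most $J:=1+\lfloor\log_b2H\rfloor$ ranks, and

$$J\log D=O(L). \tag{5}$$

An insertion increments counts from the root downwards. When the count of $u$ reaches $b^j$, for any $j\ge0$, the node joins a *chain* of rank $j$. If its parent's current chain has rank $j$ and ends at the parent, $u$ is appended to that chain. Otherwise $u$ starts a new one. The chain that $u$ joined most recently is its *current* chain. Thus a chain is a downward path that never loses members, and each node joins one chain per rank.

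After inserting $w_s$ we record its *route* $R_s$. This lists, in order, the current chains of the prefixes of $w_s$. Each chain $\pi$ is listed with its *exit* $e$, the length of the longest prefix whose current chain is $\pi$.

**Lemma 2.** *The prefixes of $w_s$ with a given current chain are consecutive, and $R_s$ contains at most $bJ$ chains.*

*Proof.* Ranks are nonincreasing along $w_s$. A node between two nodes with current chain $\pi$ therefore belongs to $\pi$ and has its rank. So its current chain is also $\pi$.

Suppose that a prefix $v$ and its child $v'$ both have rank $j$ but have different current chains. When $v'$ reached rank $j$, the node $v$ already had rank $j$. Since $v'$ was not appended, the chain of $v$ continued into another child, of count at least $b^j$. Hence the count of $v$ exceeds that of $v'$ by at least $b^j$. Counts of rank $j$ lie in $[b^j,b^{j+1})$, so each rank contributes fewer than $b$ chains. ∎

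**Intervals.** For $0\le d\le D$, let $a_0:=d$, and let $a_{i+1}$ be the least multiple of $b^{i+1}$ exceeding $a_i$. The $h$ disjoint intervals

$$\mathcal I(d):=\{[a_i,a_{i+1}):0\le i<h\}$$

cover $[d,D]$. For $d\le e\le D$, let $I(d,e)$ be the one containing $e$.

For fixed $e$, the map $d\mapsto I(d,e)$ is piecewise constant with at most $hb$ pieces. Indeed, if $a_i\le e<a_{i+1}$, then $a_i$ is one of the $b$ multiples of $b^i$ in $(e-b^{i+1},e]$. Moreover, $a_i$ is nondecreasing in $d$ and determines $a_{i+1}$.

### 3.2. Algorithm

**Selectors and cells.** We define a predictor $F(p,k)$ recursively. An instance of it holds a *selector* for each chain $\pi$, and a *cell* for each pair $(\pi,I)$ of a chain and an interval. All objects are created when first active.

A cell holds an estimator, described below. If $k\ge1$, it also holds its own instances of $F(p',k-1)$ for $p<p'<D$. The cell is a uniform Bayesian mixture of these inputs, which are active whenever it is.

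Suppose the instance is active at time $t$, and let $R_{t-p}=(\pi_1,e_1),\dots,(\pi_q,e_q)$. The selectors of these chains are active, as are the cells $(\pi_i,I(d,e_i))$ with $d\le e_i$. The selector of $\pi_i$ is a uniform Bayesian mixture of inputs $d=0,\dots,D+1$:

- If $d\le e_i$, input $d$ is the prediction of the cell $(\pi_i,I(d,e_i))$.
- If $d>e_i$, it is the prediction of the selector of $\pi_{i+1}$, or the uniform law when $i=q$.

The instance returns the prediction of the selector of $\pi_1$.

The *address* of a cell is the sequence of triples $(p_i,\pi_i,I_i)$ leading to it from the outermost instance. Its *relatives* at time $t$ are the cells under the same outermost instance whose addresses have the same $p_i$ and $I_i$, and whose $i$th chain contains a prefix of $w_{t-p_i}$ for every $i$. There are at most $((D+1)J)^{K+1}$ relatives.

**Estimators.** We encode a symbol by asking "is it the $i$th symbol of $\mathcal X$?" for $i=1,2,\dots$ until it is determined. A cell has one binary estimator for each of the $|\mathcal X|-1$ questions. Every memoryless law on $\mathcal X$ factors into Bernoulli laws for the answers.

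After seeing $g$ symbols, where $g$ is a power of two, a binary estimator stores the *record* $(\varphi_g,g)$. Here $\varphi_g$ is the empirical frequency of those symbols. After its $M$th symbol, with $M$ chosen below, the estimator collects the records of all relatives for the same question. We call these *hints*. There are at most $N:=((D+1)J)^{K+1}(L+1)=D^{O(1)}$ of them.

Each hint or own record $(\varphi,g)$ adds to a list of *candidates* all points of $G_{gM}$ within distance $3\sqrt{L/g}$ of $\varphi$. The list has $O(N\sqrt{LM})$ entries. We take $M$ to be a sufficiently large power of two of order $N^2L$. The list then has at most $M$ entries, and $\log M=O(\log D)$.

The binary estimator is an equal mixture of two components.

1. The *restart component* is a uniform mixture, over $g\in\{1,2,4,\dots,H\}$, of KT restarted once after $g$ symbols.

2. The *tracking component* uses KT for its first $M$ symbols. It then works in phases $g=M,2M,4M,\dots$, where phase $g$ covers symbols $g+1,\dots,2g$. In phase $g$, a candidate $\chi$ is represented by a fresh copy of $[\chi]_{gL}$ if $\Delta(\chi,\varphi_g)\le3\sqrt{L/g}$, and by a fair coin otherwise. The component predicts with the Bayesian mixture of these representatives. The weights are uniform in the first phase. Each later phase starts from $1-1/L$ times the previous posterior plus $1/L$ times the uniform law on the current list, as in fixed share (Herbster & Warmuth, 1998).

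**The complete predictor.** SCW is SkipCTW with one change. At a context $c$ whose last run has length $B$, the split option is replaced by a *deep predictor*, active on $\mathcal T_c$. Let $p$ be the position of $c$, and let $k$ be its number of unused skips.

Put $L_i:=2^i\lceil\log_22D\rceil$ for $i\ge0$. As long as

$$D^{K+\varepsilon}L_i^{K+2}\le D^{2K+1}, \tag{6}$$

which implies $L_i\le D$, stage $i$ lasts $2^{L_i}$ steps. It has a fresh shared trie, and each deep predictor runs a fresh instance of $F(p,k)$. The first stage that violates (6) is *final* and lasts forever. In it, each deep predictor runs a fresh SkipCTW for $(p,k)$-trees. The horizon $n$ is never needed.

**Lemma 3.** *For $n\ge D$, SCW uses $O(\min\{D^{K+\varepsilon}\log^{K+2}n,\ D^{2K+1}\})$ amortized operations per symbol.*

*Proof.* In any phase, the representatives involve only a fair coin and $O(L)$ points of $G_{gL}$. After the weights on each point are summed, a symbol costs $O(L)$. Collecting hints and changing phase each cost $O(M)$, and are separated from the start or the previous phase change by at least $M$ symbols. An estimator thus costs $O(L)$ amortized operations per symbol.

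The inputs of a selector fall into at most $hb+1$ ranges with equal predictions. A lazily allocated segment tree, supporting range sums and range multiplications, predicts and updates in $O(b\log D)$ operations. Locating an object in a balanced search tree costs $O(L)$.

By Lemma 2, an active instance activates at most $bJ$ selectors and $hb^2J$ cells, and each cell activates fewer than $D$ instances. So $F(p,k)$ costs $O(D^k(b^2J)^{k+1}L)=O(D^kB^{k+1}L^{k+2})$.

Outside the deep predictors, $O(D^\kappa B^{\kappa+1})$ matching contexts have $\kappa$ skips. Of these, $O(D^\kappa B^\kappa)$ have a deep predictor, with $k=K-\kappa$. A step therefore costs $O(D^{K+\varepsilon}L_i^{K+2})$ in a non-final stage and $O(D^{2K+1})$ in the final stage. By (6), each stage incurs the smaller of these two quantities. Every stage begun by time $n$ has $L_i=O(\log n)$. Finally, the tries and a table of the ranges cost $O(nD)$ in total. ∎

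### 3.3. Regret Analysis

Lemma 4 shows that an estimator need not relearn what a hint already provides. Lemma 5 bounds the cost of the selectors and cells. Lemma 6 combines the two for one stage, and Theorem 1 sums over stages.

Call a binary string $z$ *typical* for $\theta$ if $\Delta(\varphi_g,\theta)^2\le2L/g$ for every power of two $g\le|z|$. Write $\log^+:=\max\{\log,0\}$.

**Lemma 4.** *Let $z$ be the first $m\le H$ symbols seen by a binary estimator, and consider its regret against $\theta$ on $z$.*

*(i) If $m\le M$ or $z$ is not typical, the regret is $O(\log D)$.*

*(ii) Otherwise, suppose that $g_0=1$ or that some hint $(\varphi,g_0)$ satisfies $\Delta(\varphi,\theta)^2\le2L/g_0$. Then the regret is at most $O(\log D)+3\log^+(m/g_0)$.*

*Proof.* (i) If $m\le M$, the tracking component has regret at most $\log(2\sqrt M)$. If typicality fails at $g$, then (4) and the KT bound show that KT restarted after $g$ symbols gives $z$ probability at least

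$$\frac{\exp(2L)}{4H}\,\theta(z)\ge\theta(z),$$

since $L\ge2$. This model has prior weight $1/(2L+2)$, and $L\le D$.

(ii) If $g_0<M$, use the estimator's own record $(\varphi_M,M)$ instead, which only strengthens the claim. Put $g_i:=g_0M^i$. Cut symbols $M+1,\dots,m$ after positions $g_1,g_2,\dots$ into stretches numbered from zero. There are at most $1+\log^+(m/g_0)/\log M$ stretches, and all cuts are at phase boundaries.

Stretch $i$ has length at most $g_{i+1}$. By Lemma 1, some $\chi_i\in G_{g_iM}$ with $\Delta(\chi_i,\theta)\le g_{i+1}^{-1/2}$ has regret at most $1$ against $\theta$ on it. The triangle inequality shows that $\chi_i$ is a candidate throughout the stretch. It comes from $(\varphi,g_0)$ when $i=0$, and from $(\varphi_{g_i},g_i)$ otherwise.

Each phase $g$ of stretch $i$ has $g<g_{i+1}$, so

$$\Delta(\chi_i,\varphi_g)\le g^{-1/2}+\sqrt{2L/g}\le3\sqrt{L/g}.$$

Thus $\chi_i$ is represented by $[\chi_i]_{gL}$, which loses at most $1/L$ to $\chi_i$ in that phase. There are at most $L$ phases, so these losses total at most $1$.

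The tracking component is a mixture over sequences of candidates. Keeping a candidate has probability at least $1-1/L$, and $(1-1/L)^L\ge1/4$. Starting with or moving to a given candidate has probability at least $1/(LM)$. Each stretch therefore costs at most $1+\log(LM)\le3\log M$. All remaining costs, including the first $M$ symbols, total $O(\log D)$. ∎

Now fix a non-final stage, truncated at time $n$ if necessary. Fix also an outermost instance $F(p,k)$ and a $(p,k)$-tree $\mathcal S$. In Lemmas 5 and 6 we consider only times at which this instance is active.

Cutting $\mathcal S$ at its skip nodes divides it into *blocks*. A block reads consecutive offsets $p'+1,p'+2,\dots$ until the answers form a string in a complete prefix-free set $U$. Each $u\in U$ is either a leaf of $\mathcal S$ or a skip node, whose query begins the next block. In the first block, $U$ may consist of the empty string. The path of time $t$ through $\mathcal S$ is then a sequence $(p_0,u_0),\dots,(p_r,u_r)$, where $r\le k$, $p_0=p$, and $u_i$ is a prefix of $w_{t-p_i}$.

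**Definition 1.** *The* trace *of $t$ follows the selectors of $R_{t-p_0}$ until it reaches the chain $\pi$ that is current for $u_0$ in this route, with exit $e$. It then enters the cell $(\pi,I(|u_0|,e))$. If $r=0$, it ends at that cell's estimator. Otherwise it enters the cell's instance $F(p_1,k-1)$ and continues in the same way with $u_1$. We say that $t$* uses *the objects on its trace.*

**Lemma 5.** *Each object is used on an initial segment of its active times. The loss of $F(p,k)$ exceeds the total loss of the estimators, at the times they are used, by $O(|\mathcal S|L)$.*

*Proof.* We show in addition that each used selector or cell has one fixed input which, at every use, equals the prediction of the next object on the trace.

We induct on the nesting of instances. Suppose an instance with starting point $p'$ is used on an initial segment $T'$ of its active times, always for the same block $U$. This holds for the outermost instance. Take a chain $\pi$ as it stands at the end of the stage. There are three cases.

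*The top of $\pi$ has a proper prefix in $U$.* If $\pi$ lies on a route, the trace leaves that route before reaching it. Its selector and cells are never used.

*No member of $\pi$ has a prefix in $U$.* At each active time in $T'$, the trace passes through this selector to the next one. Input $D+1$ does the same. The cells of $\pi$ are never used.

*The chain contains some $u\in U$.* This $u$ is unique because $U$ is prefix-free. Let $T''$ consist of the $t\in T'$ for which the rank of $u$ had not exceeded that of $\pi$ when $R_{t-p'}$ was recorded. This is an initial segment of $T'$. Suppose that $(\pi,e)$ occurs in $R_{t-p'}$.

- If $t\in T''$ and $e\ge|u|$, then $u$ is a prefix of $w_{t-p'}$ with current chain $\pi$. The trace enters $(\pi,I(|u|,e))$.
- If $t\in T''$ and $e<|u|$, then the length-$e$ prefix of $w_{t-p'}$ is a proper prefix of $u$. The trace passes to the next selector.
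- If $t\in T'\setminus T''$, then $u$ and all its prefixes have higher rank than $\pi$. Every node with current chain $\pi$ properly extends $u$, so the trace does not reach $\pi$.

Hence the selector is used exactly at its active times in $T''$, and input $|u|$ has the required property. A cell $(\pi,I)$ with $I\in\mathcal I(|u|)$ is also used exactly at its active times in $T''$. The other cells of $\pi$ are never used. The node $u$ determines which input of a used cell comes next, and for which block. This completes the induction.

At each time, the loss of $F(p,k)$ minus that of the used estimator telescopes along the trace. Summing over time and applying (1), we pay at most $\log(D+2)$ for each used selector or cell.

To count these objects, fix a node of a block. It is described by at most $K+1$ strings, one for each block on the way to it. Over the times reaching this node, each of their ranks is nondecreasing. The vector of their current chains therefore takes at most $(K+1)J$ values, one after another. The vector of intervals takes at most $h^{K+1}$ values. Every used selector or cell is determined by such a node and two such vectors. The blocks have at most $3|\mathcal S|$ nodes in total, so $O(|\mathcal S|J)$ objects are used. The claim follows from (5). ∎

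Because all runs use one shared trie, their numbers of revisions add in this count rather than multiply.

**Lemma 6.** *The regret of $F(p,k)$ against $\mathcal S$ with any memoryless leaf laws is $O(|\mathcal S|L)$.*

*Proof.* Fix a leaf with path $(p_0,u_0),\dots,(p_r,u_r)$, a vector of intervals, and a binary question. Let $\theta$ be the leaf's parameter for that question. There are $O(|\mathcal S|)$ such choices. By Lemma 5, it suffices to bound the regret of the estimators for each choice by $O(L)$.

The preceding proof shows that at most $(K+1)J$ binary estimators are used, one after another, on initial segments $z_1,z_2,\dots$ of their respective inputs. Whenever one of them is used, all the earlier ones belong to its relatives, since their chains contain $u_0,\dots,u_r$.

Let $\gamma_j$ be the largest power of two not exceeding the length of some typical string among $z_1,\dots,z_{j-1}$, or $1$ if there is none. If $\gamma_j>1$ and $|z_j|>M$, then the $j$th estimator receives a hint satisfying Lemma 4(ii) with $g_0=\gamma_j$. If $z_j$ is typical, then $|z_j|<2\gamma_{j+1}$. In every case, Lemma 4 bounds the regret on $z_j$ by

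$$O(\log D)+3\log(\gamma_{j+1}/\gamma_j).$$

These terms sum to at most $O(J\log D)+3\log H=O(L)$. ∎

We can now state the main result.

**Theorem 1.** *There is a constant $C$, depending only on $K$, $\varepsilon$ and $|\mathcal X|$, such that for every sequence $x_{1:n}$ and every $K$-skip prediction suffix tree $\mathcal S$ of depth at most $D$,*

$$\mathcal R_n(\xi_{\rm SCW},\psi_{\mathcal S})\le\Gamma(\mathcal S)+C\,|\mathcal S_{\rm long}|\,\min\{\log(Dn),D\},$$

*where $\mathcal S_{\rm long}$ is the set of leaves with a run longer than $B$. For $n\ge D$, the amortized time per symbol is*

$$O\big(\min\{D^{K+\varepsilon}\log^{K+2}n,\ D^{2K+1}\}\big).$$

*Proof.* The time bound is Lemma 3. Put $\Lambda:=\min\{\log(Dn),D\}$.

Consider the topmost nodes of $\mathcal S$ that split after a run of length $B$. The leaves of their subtrees partition $\mathcal S_{\rm long}$. Applying (1) at these nodes, and at all nodes of $\mathcal S$ not below them, costs at most $\Gamma(\mathcal S)$. It remains to show that the deep predictor for each such subtree $\mathcal S'$ has regret $O(|\mathcal S'|\Lambda)$ against the KT estimators at its leaves.

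Let $\theta_c$ be the maximum likelihood law of the whole subsequence $x^c$. The $L_i$ double, so their sum over the non-final stages begun by time $n$ is $O(\Lambda)$. Apply Lemma 6 to those stages. Apply the SkipCTW bound and (3) to the final stage, if it has begun. Since $\log D\le\Lambda$, the loss of the deep predictor is at most

$$\sum_{c\in\mathcal S'}\Big(-\log\theta_c(x^c)+\tfrac{|\mathcal X|-1}{2}\log^+|x^c|\Big)+O(|\mathcal S'|\Lambda).$$

By (3), each summand is at most $-\log\mathrm{KT}(x^c)+O(1)$. ∎

**Corollary 1.** *Let $n\ge D$.*

*(i) SCW has regret $O(|\mathcal S|\log n)$ against every $K$-skip tree with any memoryless leaf laws.*

*(ii) If $\log n\le D^{1/(4K+4)}$, there is a predictor with amortized time $O(D^{2K+1})$ whose regret is at most $\Gamma(\mathcal S)+\log2$ against $\psi_{\mathcal S}$ for every $K$-skip tree, and $O(|\mathcal S|\log n)$ against every $2K$-skip tree with memoryless leaves.*

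*Proof.* Part (i) follows from Theorem 1, (3) and $\Gamma(\mathcal S)=O(|\mathcal S|\log D)$. For (ii), take an equal mixture of SkipCTW with $K$ skips and SCW with $2K$ skips and $\varepsilon=\frac12$. ∎

## 4. A Lower Bound

We now show that the factor $D^K$, and almost all of the power of $\log n$, are necessary for methods of this kind.

**Definition 2.** *A* $P$-cover *of $x_{1:n}$ is a family $\mathcal A$ of subsets of $\{1,\dots,n\}$ such that, for every $K$-skip context $c$, the set $\mathcal T_c$ is a union of at most $P$ initial segments of members of $\mathcal A$. Its* load *is $\frac1n\sum_{A\in\mathcal A}|A|$.*

The load is the average number of updates per symbol when each member of $\mathcal A$ has its own estimator. The active times of the SkipCTS estimators form a $1$-cover. By the proof of Lemma 5, those of SCW form an $O(\log n)$-cover. The following bound applies even to covers chosen with the whole sequence in view.

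**Theorem 2.** *For sufficiently large $D$ and $D^2\le n\le2^D$, there is a binary sequence $x_{1:n}$ on which every $P$-cover with $2\le P\le n^{1/8}$ has load*

$$\Omega\big(D^K\log^{K+1}n\,/\log^{2K+3}P\big).$$

*Proof.* Put $\lambda:=\log_2n$ and draw $x_{1:n}$ uniformly. A pattern on $f\le\lambda/3$ offsets has at most $n2^{-f}+D$ matches in expectation. Changing one symbol changes the number of matches by at most $\lambda$.

McDiarmid's inequality (1989) states that a function of $n$ independent variables, with coordinate differences at most $a$, exceeds its mean by $y$ with probability at most $\exp(-2y^2/(na^2))$. Take $y=n^{2/3}/2$ and a union bound over the $\exp(O(\lambda^2))$ patterns. Since $D\le n^{2/3}/2$, we obtain a sequence on which

$$\text{every pattern on }f\le\lambda/3\text{ offsets has at most }2^{1-f}n\text{ matches.} \tag{7}$$

Form $K+1$ consecutive zones of $\lfloor D/(K+1)\rfloor$ offsets. A *shape* consists of one nonempty interval of length at most $\lambda/(8K+8)$ in each zone, with the first interval starting at offset $1$. There are $Q=\Omega(D^K\lambda^{K+1})$ shapes. Every pattern on a shape is a $K$-skip context.

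Let $V$ be a shape with $f$ offsets, and put $m_f:=\lceil n/(2^{f+1}P)\rceil$. Say that $A\in\mathcal A$ *serves* $V$ if $|A|\ge m_f$ and the windows at its first $m_f$ times agree on $V$. The patterns on $V$ cover all times with at most $2^fP$ initial segments. Segments shorter than $m_f$ cover at most $n/2$ times, and segments from the same $A$ are nested. By (7),

$$\frac n2\le\sum_{A\text{ serves }V}\min\{|A|,\,2^{1-f}n\}. \tag{8}$$

Fix $A$ and $f\le\lambda/8$ with $|A|\ge m_f$. Let $E$ be the set of all offsets on which the first $m_f$ windows of $A$ agree, and put $r:=\lceil\log_2P\rceil+3$. We have $f+r\le\lambda/3$ and $2^{1-f-r}n<m_f$, so (7) forces $|E|<f+r$.

A served shape of size $f$ is thus a subset of $E$ that omits fewer than $r$ elements. Within each zone it is determined by the numbers of omitted elements to its left and right. So $A$ serves at most $r^{2K+2}$ shapes of size $f$.

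Finally, $|A|\ge m_f$ implies $2^{1-f}n\le4P|A|$. The sum of $\min\{|A|,2^{1-f}n\}$ over such $f$ is at most $(r+2)|A|$. Summing (8) over all shapes gives

$$Qn/2\le r^{2K+2}(r+2)\sum_{A\in\mathcal A}|A|.\qquad∎$$

For these horizons, the time of SCW is therefore within a factor $D^{\varepsilon+o(1)}\log n$ of the least worst-case load of an $O(\log n)$-cover. Theorem 2 concerns covers only, and is not a lower bound for arbitrary algorithms.

## 5. Discussion

Besides reducing the running time, Theorem 1 gives a smaller regret bound than (2) for every tree without long leaves, and for every fixed tree once $n$ is large enough. It is not smaller in every regime. For trees with long leaves and moderate $n$, the order $|\mathcal S|\log n$ against optimal parameters is preserved, but the constant is larger and grows quickly with $K/\varepsilon$. In addition, (2) allows arbitrary base estimators, whereas our proof uses memoryless leaves. Our time bound is amortized, and we make no claim about practical speed at small depths.

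Several ingredients have earlier sources. Chains are an online form of heavy-path decomposition (Sleator & Tarjan, 1983), which Cole et al. (2004) applied to matching with wildcards. The interval system is the standard one for partial sums, and Definition 2 is modelled on lower bounds for range searching (Fredman, 1981). Predicting with a small basis of intervals or rectangles is close to the work of Herbster and Robinson (2019) and Chatterjee and Goswami (2022), whose geometry is fixed in advance. György et al. (2012) trade a small power in running time for a constant factor in regret when tracking experts over time. The reuse of past parameters is in the spirit of Bousquet and Warmuth (2002). For the related parsimonious context trees, Eggeling et al. (2019) accelerate offline structure search on typical data. Our contribution is to handle products of tries whose decomposition changes with the data, while paying only $O(\log n)$ per leaf over all the changes.

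## 6. Conclusion

Skip Chain Weighting competes with all $K$-skip prediction suffix trees, with logarithmic regret on every sequence, in $O(D^{K+\varepsilon}\log^{K+2}n)$ amortized time per symbol. This is nearly optimal among methods based on covers. Whether regret $\Gamma(\mathcal S)$ is attainable for all trees at this speed remains open.
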